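\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\Ubar}{\overline{U}}

\title{Multi-Apartment Rent Division by Sharing the Surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-apartment rent division, roommates with quasi-linear utilities must pick an apartment, assign its rooms, and split its rent. Procaccia, Schiffer, and Zhang proved that a \emph{negotiated envy-free} solution always exists, and that the minimum of polynomially many linear functions of the utilities in the chosen apartment can be maximized over such solutions in polynomial time. We derive both statements from one formula: in each apartment, give every player her average utility under envy-free prices, plus a fixed share of the difference between that apartment's welfare and the average welfare. Every choice of non-negative shares summing to one is negotiated envy-free, and these choices realize all negotiated envy-free utility vectors in the chosen apartment. Each direction is proved by summing over players and averaging over apartments.
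\end{abstract}

\section{Introduction}

Roommates who share an apartment have to decide who sleeps where and who pays what. When utility is value minus price, there is a satisfying answer. One can always set the prices so that nobody wants anybody else's room \citep{Sven83}, and one can optimize linear objectives over these \emph{envy-free} solutions efficiently \citep{GMPZ17}.

If the apartment itself has yet to be chosen, envy-free prices may leave the group divided about where to live. \citet{PSZ25} therefore introduced \emph{negotiated envy-freeness}. The players start from envy-free prices in every apartment and then change them, keeping each player's total payment across the apartments fixed, so that one apartment is a favorite of everyone. Which outcomes can they reach in this way? A small instance already shows the pattern.

\begin{example}\label{ex:intro}
Two players consider two apartments, each renting for $300$. Their values for the rooms are as follows.
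\begin{center}
\begin{tabular}{c|cc}
 & $r_{11}$ & $r_{12}$\\ \hline
1 & 210 & 210\\
2 & 130 & 130
\end{tabular}
\hspace{3cm}
\begin{tabular}{c|cc}
 & $r_{21}$ & $r_{22}$\\ \hline
1 & 90 & 90\\
2 & 170 & 170
\end{tabular}
\end{center}
\end{example}

Envy-freeness forces every price to be $150$. The players then disagree about the apartment, and each has average utility $0$. Their total utility is $40$ in the first apartment and $-40$ in the second. Now choose shares $s_1,s_2\ge0$ with $s_1+s_2=1$, and reprice the rooms so that player $i$ has utility $40s_i$ in the first apartment and $-40s_i$ in the second. Nobody's total payment has changed. But each player now holds a fixed stake in the group's welfare, so both favor the apartment where that welfare is highest.

\subsection{Our Contributions}

We give a simpler proof of the main result of \citet{PSZ25}, namely the existence of negotiated envy-free solutions together with polynomial-time optimization over them. These are their Theorems 4.8 and 4.9, restated below as Theorems~\ref{thm:existence} and~\ref{thm:opt}.\footnote{Numbered references to their paper follow the arXiv version of January 2025.} Our observation is that the sharing rule of Example~\ref{ex:intro} works in every instance and \emph{loses nothing}: it attains every utility vector that negotiated envy-freeness allows in the chosen apartment (Lemma~\ref{lem:shares}).

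The original proof, which is the only earlier one we know of, has four parts beyond the single-apartment theory. It characterizes the consensus apartments and the ties among them (their Lemma 4.2). It constructs one solution in two stages (their Theorem 4.8). It shows how to reprice a solution when one welfare-maximizing assignment is exchanged for another (their key Lemma 4.10). Finally, it optimizes over a linear program in two coupled price matrices, using the two lemmas to justify fixing the apartment and the assignment.

Here Lemma~\ref{lem:shares}, whose proof takes two short paragraphs, replaces the first three parts. It also removes the consensus and equal-payment constraints from the linear program. What is left is to choose envy-free prices in each apartment and, independently, a vector of shares. The only outside results we rely on are the polynomial-time solvability of maximum-weight perfect matching in bipartite graphs \citep{Kuhn55} and of rational linear programs \citep{Kha79}.

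As a by-product, one explicit choice of shares proves the existence of \emph{strong} negotiated envy-free solutions, which \citet{PSZ25} obtain from an iterative rebalancing algorithm.

\subsection{Related Work}

The model, the fairness notions, and the theorems that we reprove belong to \citet{PSZ25}. The solution built in their existence proof is exactly the equal-shares case of our formula, and one summation in our proof is the easy half of their Lemma 4.2. What we add is to let the shares vary and to prove the converse. Like them, we follow \citet{GMPZ17} in computing matchings first and solving a linear program second.

The single-apartment facts in Lemma~\ref{lem:single} are classical. Part (a) goes back to \citet{Sven83}, and we prove it by the longest-path method of \citet{Ara95}; see also \citet{HS19}. Part (b) is the pair of welfare theorems used by \citet{GMPZ17} and \citet{PSZ25}, with the usual proof.

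Giving each player a reference utility and dividing the remaining surplus is an old idea. It appears in Knaster's procedure \citep{Ste48} and in work on group decisions with side payments \citep{Dub77,Mou85}. \citet{BF19}, who also discuss shared rentals, require an efficient outcome to dominate a reference lottery. In their language, Lemma~\ref{lem:shares} identifies the negotiated envy-free utility vectors as the efficient ones that dominate a uniformly random apartment at some envy-free prices.

\section{Model}\label{sec:model}

An instance has players $i\in[n]$ and apartments $j\in[m]$. Apartment $j$ has rent $R_j$ and rooms $r_{j1},\dots,r_{jn}$, and player $i$ values room $r$ at $V_i(r)$. \citet{PSZ25} take the values to be non-negative and normalized; we need neither assumption. In computational statements all inputs are rational, and running time is measured in their encoding length.

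An \emph{assignment} $A=(A_1,\dots,A_m)$ consists of a bijection $A_j$ from the players to the rooms of each apartment $j$. A \emph{price matrix} $P$ gives every room a real, possibly negative, price such that $\sum_k P(r_{jk})=R_j$ for all $j$. Player $i$'s utility in apartment $j$ and her average utility are
\[
U_i(A_j,P)=V_i(A_j(i))-P(A_j(i)),\qquad \Ubar_i(A,P)=\frac1m\sum_{j=1}^m U_i(A_j,P).
\]
The \emph{welfare} of $A_j$ is $\sum_i V_i(A_j(i))-R_j$, which equals $\sum_i U_i(A_j,P)$ for every price matrix $P$. A \emph{solution} is a triple $(A,P,j^*)$, where $j^*$ is the chosen apartment, and its \emph{utility vector} is $(U_i(A_{j^*},P))_{i\in[n]}$. An assignment and a price matrix $(A,Q)$ are \emph{individually envy-free} if
\begin{equation}\label{eq:ef}
U_i(A_j,Q)\ge V_i(r_{jk})-Q(r_{jk})\qquad\text{for all } i,j,k.
\end{equation}

Fix once and for all an assignment $A^*$ that maximizes welfare in every apartment. Let $W_j$ be the welfare of $A_j^*$, let $\Wbar=\frac1m\sum_j W_j$, and number the apartments so that $W_1=\max_j W_j$. Let $\cQ$ be the set of price matrices $Q$ for which $(A^*,Q)$ is individually envy-free. The following standard facts concern one apartment at a time; Appendix~\ref{app:single} contains their short proofs.

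\begin{lemma}\label{lem:single}
\textup{(a)} The set $\cQ$ is non-empty and compact.

\textup{(b)} If $(A,Q)$ is individually envy-free, then $U_i(A_j,Q)=U_i(A_j^*,Q)$ for all $i,j$. In particular, $Q\in\cQ$ and each $A_j$ has welfare $W_j$.
\end{lemma}

\section{Shares and Negotiated Envy-Freeness}

\subsection{Definition and Motivation}

\begin{definition}[\citealp{PSZ25}]\label{def:nef}
A solution $(A,P,j^*)$ is \textbf{negotiated envy-free} if it satisfies \textbf{consensus},
\begin{equation}\label{eq:consensus}
U_i(A_{j^*},P)\ge U_i(A_j,P)\qquad\text{for all } i,j,
\end{equation}
and some price matrix $Q$, which we call a \emph{witness}, makes $(A,Q)$ individually envy-free and has $\sum_j P(A_j(i))=\sum_j Q(A_j(i))$ for all $i$.
\end{definition}

The same rooms appear on both sides of the last condition, so it is equivalent to
\begin{equation}\label{eq:average}
\Ubar_i(A,P)=\Ubar_i(A,Q)\qquad\text{for all } i.
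\end{equation}
Think of the utilities as a table with a row for each player and a column for each apartment. The rents prescribe the column sums, the witness prescribes the row averages, and consensus asks one column to dominate the others. We will write down such a table directly.

\subsection{Characterization of Negotiated Envy-Freeness}

Let $\Delta=\{s\in\mathbb{R}^n_{\ge0}:\sum_i s_i=1\}$ be the set of share vectors. For $Q\in\cQ$, put $\mu_i(Q)=\Ubar_i(A^*,Q)$. The vector $\mu(Q)$ is affine in $Q$, and $\sum_i\mu_i(Q)=\Wbar$.

\begin{lemma}\label{lem:shares}
\textup{(a)} Given $Q\in\cQ$ and $s\in\Delta$, define prices $P$ by
\begin{equation}\label{eq:shares}
\boxed{\;U_i(A_j^*,P)=\mu_i(Q)+s_i\,(W_j-\Wbar)\;}
\end{equation}
that is, let $P(A_j^*(i))$ be $V_i(A_j^*(i))$ minus the right-hand side. Then $(A^*,P,1)$ is a negotiated envy-free solution with witness $Q$. Its utility vector is $\mu(Q)+(W_1-\Wbar)s$.

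\textup{(b)} Conversely, every negotiated envy-free solution has utility vector $\mu(Q)+(W_1-\Wbar)s$ for some $Q\in\cQ$ and $s\in\Delta$.
\end{lemma}

\begin{proof}
(a) Summing \eqref{eq:shares} over $i$ gives $\Wbar+(W_j-\Wbar)=W_j$, so the prices in apartment $j$ add up to $R_j$. Averaging \eqref{eq:shares} over $j$ gives $\mu_i(Q)$, which is \eqref{eq:average}. Since $s_i\ge0$, the right-hand side of \eqref{eq:shares} is maximized at $j=1$, which is \eqref{eq:consensus}.

(b) Let $(A,P,j^*)$ be negotiated envy-free, with witness $Q$ and utility vector $x$. By Lemma~\ref{lem:single}(b), we have $Q\in\cQ$ and $\Ubar_i(A,Q)=\mu_i(Q)$, and each $A_j$ has welfare $W_j$. Summing \eqref{eq:consensus} over $i$ gives $\sum_i x_i=W_{j^*}\ge W_j$ for all $j$, so $\sum_i x_i=W_1$. Averaging \eqref{eq:consensus} over $j$ and using \eqref{eq:average} gives $x_i\ge\mu_i(Q)$. Thus $x-\mu(Q)$ is a non-negative vector with sum $W_1-\Wbar$, and so it equals $(W_1-\Wbar)s$ for some $s\in\Delta$. (If the sum is zero, any $s$ will do.)
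\end{proof}

\subsection{Existence of Negotiated Envy-Freeness}

\begin{thm}[\citealp{PSZ25}, Theorem 4.8]\label{thm:existence}
Every instance has a negotiated envy-free solution.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:single}(a) there is some $Q\in\cQ$. Apply Lemma~\ref{lem:shares}(a) with any $s\in\Delta$.
\end{proof}

\subsection{Polynomial-Time Optimization}

The next theorem covers, for example, the maximin objective $\min_i x_i$ and the equitability objective $\min_{i,i'}(x_i-x_{i'})$.

\begin{thm}[\citealp{PSZ25}, Theorem 4.9]\label{thm:opt}
There is a polynomial-time algorithm that takes an instance and linear functions $f_1,\dots,f_t:\mathbb{R}^n\to\mathbb{R}$, with $t$ polynomial in $n$ and $m$, and returns a negotiated envy-free solution whose utility vector $x$ maximizes $\min_{q\in[t]}f_q(x)$ among all negotiated envy-free solutions.\footnote{The original statement gives the domain of $f_q$ as $\mathbb{R}^{n\times m}$, but it evaluates $f_q$ at the $n$ utilities in the chosen apartment, as we do.}
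\end{thm}

\begin{algorithm}[ht]
\caption{Optimizing over envy-free prices and shares}\label{alg:opt}
\begin{algorithmic}[1]
\State Compute $A^*$ and $W_1,\dots,W_m$ by one maximum-weight perfect matching per apartment, and renumber so that $W_1$ is largest.
\State Maximize $Z$ over $Q\in\cQ$, $s\in\Delta$, and $Z\in\mathbb{R}$, subject to
\[
Z\le f_q\bigl(\mu(Q)+(W_1-\Wbar)s\bigr)\qquad\text{for all } q\in[t].
\]
\State \Return $(A^*,P,1)$, with $P$ given by \eqref{eq:shares}.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We use Algorithm~\ref{alg:opt}. The set $\cQ$ is described by the $m$ rent equations and the $mn^2$ inequalities \eqref{eq:ef} for $A^*$, and $\mu$ is affine. Hence Step 2 is a linear program of polynomial size, and the algorithm runs in polynomial time. The program has an optimum because $\cQ\times\Delta$ is non-empty and compact. The output is negotiated envy-free by Lemma~\ref{lem:shares}(a), and no negotiated envy-free solution has a larger objective value by Lemma~\ref{lem:shares}(b).
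\end{proof}

\subsection{Strong Negotiated Envy-Freeness}

\citet{PSZ25} also define \emph{strong} negotiated envy-freeness, which caps the discount that a player may obtain in the chosen apartment relative to the witness. To respect the cap, it is enough to give shares in proportion to how much each player prefers apartment $1$ to her average. This recovers the existence half of their Theorem G.4. The definition and the proof are in Appendix~\ref{app:strong}.

\section{Discussion}

\subsection{Limitations}

Lemma~\ref{lem:shares} describes the utilities in the chosen apartment, which is all that Theorem~\ref{thm:opt} requires. It does not list every admissible pricing of the other apartments. We also do not address optimization under strong negotiated envy-freeness, or the separate probabilistic results of \citet{PSZ25} on universal envy-freeness.

Our algorithm, like the original, calls a general linear programming solver, so we do not claim a strongly polynomial bound. The solver reflects the generality of the objective. Take two apartments with rents $n-1$ and $n+1$, and let every value be $1$. Then $\mu(Q)=0$ and $W_1-\Wbar=1$, so the attainable utility vectors are exactly $\Delta$. Theorem~\ref{thm:opt} therefore includes the problem of solving an arbitrary zero-sum matrix game.

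\subsection{Extensions}

A group may take some apartments more seriously than others. Given weights $\lambda_j\ge0$ that sum to one, it could ask negotiations to preserve the weighted payment $\sum_j\lambda_jP(A_j(i))$ of each player. Lemma~\ref{lem:shares} and Theorems~\ref{thm:existence} and~\ref{thm:opt} hold for this variant with the same proofs, once every average over apartments is read as a $\lambda$-weighted average.

\appendix

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

\begin{proof}
(a) Fix $j$ and label the rooms so that $A_j^*(i)=r_{ji}$. In the complete directed graph on $[n]$, give the edge $i\to k$ weight $V_i(r_{jk})-V_i(r_{ji})$. No cycle has positive weight, because moving the players along it would increase welfare. We may therefore let $Q(r_{jk})$ be the largest weight of a walk, possibly empty, that ends at $k$. Appending the edge $i\to k$ to a heaviest walk ending at $i$ shows that $Q(r_{jk})\ge Q(r_{ji})+V_i(r_{jk})-V_i(r_{ji})$, which is \eqref{eq:ef}. Adding a common constant makes these prices sum to $R_j$. Doing so for each $j$ gives a member of $\cQ$. The set $\cQ$ is closed, and it is bounded because in each apartment the sum of the prices is fixed and \eqref{eq:ef} bounds their pairwise differences.

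(b) Fix $j$. By \eqref{eq:ef}, $U_i(A_j,Q)\ge U_i(A_j^*,Q)$ for every $i$. The left-hand sides sum to at most $W_j$ and the right-hand sides sum to $W_j$, so equality holds for every $i$. Hence $A_j$ has welfare $W_j$, and \eqref{eq:ef} remains true with $A^*$ in place of $A$.
\end{proof}

\section{Strong Negotiated Envy-Freeness}\label{app:strong}

\begin{definition}[\citealp{PSZ25}]
A negotiated envy-free solution $(A,P,j^*)$ is \textbf{strong negotiated envy-free} if it has a witness $Q$ such that, for every player $i$,
\begin{equation}\label{eq:strong}
P(A_{j^*}(i))\ge Q(A_{j^*}(i))-\frac{1}{|S_i|+1}\sum_{j\in S_i}\bigl(U_i(A_j,Q)-U_i(A_{j^*},Q)\bigr),
\end{equation}
where $S_i=\{j:U_i(A_j,Q)>U_i(A_{j^*},Q)\}$.
\end{definition}

\begin{cor}
Every instance has a strong negotiated envy-free solution.
\end{cor}

\begin{proof}
Take any $Q\in\cQ$, and write $u_{ij}=U_i(A_j^*,Q)$ and $\mu_i=\mu_i(Q)$. Put $g_i=\max\{0,u_{i1}-\mu_i\}$, so that $\sum_i g_i\ge W_1-\Wbar\ge0$. Let $s\in\Delta$ be proportional to $g$, or arbitrary if $g=0$. In either case $s_i(W_1-\Wbar)\le g_i$. The solution $(A^*,P,1)$ of Lemma~\ref{lem:shares}(a) thus has a utility vector $x$ with
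\[
x_i\le\mu_i+g_i=\max\{\mu_i,u_{i1}\}.
\]
For this solution, \eqref{eq:strong} says that $x_i\le c_i$, where $c_i$ is the mean of $u_{ij}$ over $j\in S_i\cup\{1\}$. Every term of this mean is at least $u_{i1}$, so $c_i\ge u_{i1}$. Every omitted term is at most $u_{i1}\le c_i$, so the mean $\mu_i$ of all $m$ terms is also at most $c_i$. Hence $x_i\le c_i$.
\end{proof}

\end{document}
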